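# What High Dimensional Mini-Batch Training on Gaussian Data Reveals About the Population Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

The high-dimensional theory of mini-batch least squares computes a training curve $\Psi$ and a population curve $\Omega$ from the algorithm and the data distribution. We ask what training determines about $\Omega$ when neither is known. We assume $n$ jointly Gaussian samples in dimension $d$ and independent uniform batches of size $\beta=\zeta n$, and we allow any rule for turning past residuals and batch gradients into iterates.

For fixed $\zeta\in(0,1)$, a fixed number of steps and unrestricted dimension, the attainable pairs of positive limiting curves are exactly those with $\Omega(0)=\Psi(0)$ and

$$\frac{\Omega(t)}{\Psi(t)}\le 1+\frac{\zeta}{1-\zeta}\sum_{s<t}\frac{\Omega(s)}{\Psi(s)}.$$

We also find the sharp logarithmic time up to which this Volterra inequality persists.

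If the individual residuals and the batches are recorded, the population risk can be estimated without the features, iterates or gradients, by using the batches as instrumental variables. When $d/n$ stays in a compact subset of $(0,1)$, $\zeta$ is bounded below and $n-\beta\ge\log^2n$, the minimax relative error after $T\ge2$ steps is of order $\min\{1,T/\sqrt{n-\beta}\}$.

## 1. Main

Regularized least squares with $n$ samples and $d$ parameters is the finite-sum problem

$$\min_{x\in\mathbb R^d}\Big\{\mathcal L(x)+\frac\delta2\|x\|^2\Big\},\qquad \mathcal L(x)\stackrel{\rm def}{=}\frac12\|Ax-b\|^2=\frac12\sum_{i=1}^n(a_i^Tx-b_i)^2. \tag{1}$$

A mini-batch method visits $\beta=\zeta n$ of the summands at each step. In high dimensions its learning curves can be predicted. This was shown for small-batch stochastic gradient descent (SGD) in [17], for momentum with proportional batches in [12], and in [1] for every method that combines past batch gradients with preset coefficients. There the training loss follows the solution $\Psi$ of a discrete Volterra equation, and the population risk follows a second curve $\Omega$ that is driven by $\Psi$.

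Evaluating $\Omega$ requires the coefficients of the method, the population covariance and the signal. Someone who watches the run may know none of these. This suggests the opposite question: *what does training determine about $\Omega$ if neither the algorithm nor the data distribution is known?*

We answer it for Gaussian data, at two levels of observation. The loss curve constrains $\Omega$ through one Volterra inequality, whose kernel is the constant $\zeta/(1-\zeta)$. The individual residuals, together with the batches, identify $\Omega$ over a time range that we determine. Both facts have the same cause. An algorithm can fit a sample only at the random times when that sample is drawn, so overfitting leaves a trace of the batches in the residuals.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product. Signs are taken entrywise, with $\operatorname{sgn}0=1$. The constants $c,C>0$ are absolute, except that they may depend on $\varepsilon$ or $\zeta$ when a statement fixes these. If $\zeta$ is fixed, $n$ runs through values for which $\zeta n$ is an integer.

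### 1.1. Formal Setup and Assumptions.

**Assumption 1 (Gaussian data)** *The rows of $[A\,|\,b]$ are i.i.d. centered Gaussian vectors in $\mathbb R^{d+1}$. Their covariance is arbitrary and may be singular.*

This is the jointly Gaussian model of [1, Section 1.2.2], with no condition on the spectrum, signal or noise level. We put the population risk on the scale of the training loss: $\mathcal R(x)$ is the expected value of $\mathcal L(x)$ on a fresh data set of size $n$.

The batches $B_0,B_1,\dots$ are uniform subsets of $\{1,\dots,n\}$ of size $\beta$, independent of each other and of the data. Let $P_t$ be the coordinate projection onto $B_t$.

**Definition 1 (Mini-batch algorithm)** At step $t=0,1,\dots$, a *mini-batch algorithm* chooses $x_t$ and is then shown

$$w_t\stackrel{\rm def}{=}Ax_t-b,\qquad B_t,\qquad A^TP_tw_t .$$

The iterate $x_t$ is any measurable function of an independent random seed and of what was shown at earlier steps. This function may depend on the data distribution.

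The *gradient-based methods* of [1] are the special case

$$x_{t+1}=x_0+\sum_{s\le t}c_{t,s}\big(A^TP_sw_s+\zeta\delta x_s\big) \tag{2}$$

with preset scalars $c_{t,s}$ and $x_0$ independent of the data. Definition 1 also covers Adam, proximal steps, restarts and iterate averaging.

**Definition 2 (Training log and accuracy)** The *training log* at time $t$ is $(w_0,\dots,w_t,B_0,\dots,B_{t-1})$. A number $\widehat R\ge0$ is *$\alpha$-accurate* at time $t$ if

$$\big|\widehat R^{1/2}-\mathcal R(x_t)^{1/2}\big|\le\alpha\,\mathcal R(x_t)^{1/2}.$$

The *minimax error* $\alpha^*=\alpha^*(n,d,\beta,T)$ is the infimum of those $\alpha$ for which one function of the log is $\alpha$-accurate at time $T$ with probability at least $3/4$, for every distribution in Assumption 1 and every mini-batch algorithm.

### 1.2. Main Theorem and Applications

The first result describes all pairs of learning curves. Its non-asymptotic form is Theorem 7 in the appendix.

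**Theorem 3 (Attainable learning curves)** *Fix $\zeta\in(0,1)$, an integer $T\ge1$, and positive numbers $\Psi(t),\Omega(t)$ for $0\le t\le T$. The following are equivalent.*

1. *There are dimensions $d(n)$, distributions satisfying Assumption 1, and mini-batch algorithms such that $(\mathcal L(x_t),\mathcal R(x_t))\to(\Psi(t),\Omega(t))$ in probability for every $t\le T$.*
2. *We have $\Omega(0)=\Psi(0)$ and*

$$\frac{\Omega(t)}{\Psi(t)}\le 1+\frac{\zeta}{1-\zeta}\sum_{s=0}^{t-1}\frac{\Omega(s)}{\Psi(s)},\qquad 1\le t\le T. \tag{3}$$

*Moreover, every ratio curve $\Omega/\Psi$ allowed by the second statement is attained by a gradient-based method (2) whose coefficients do not depend on $n$.*

The inequality persists for $(1-\varepsilon)t_*$ steps, and it can fail by step $t_*+2$, where

$$t_*\stackrel{\rm def}{=}\frac{\log n}{\log(1/\mu)},\qquad \mu\stackrel{\rm def}{=}\min\{\zeta,1-\zeta\}.$$

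**Interpretation of Main Theorem.** The ratio $\Omega/\Psi$ measures overfitting. Iterating (3) gives $\Omega(t)/\Psi(t)\le(1-\zeta)^{-t}$, which reflects the fraction $(1-\zeta)^t$ of samples not yet drawn. The inequality says much more when earlier iterates overfit moderately. If their ratios are at most $q$, then no choice of $x_t$ has ratio above $1+q\zeta t/(1-\zeta)$, a bound that is linear in $t$. Nonlinear and adaptive updates produce no positive ratio curves beyond those of (2). The constraint disappears as $\zeta\to1$.

Theorem 3 is in the spirit of the classification of GMRES convergence curves in [8]. Ghosh and Belkin [7] relate the training and test losses of a single linear predictor to its dimension. In contrast, (3) is free of the dimension and links different times. Our extremal examples use nearly orthogonal samples, as do the tight examples for SGD in [16]. They have $d/n\to\infty$, and we do not classify the curves attainable at a prescribed value of $d/n$.

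#### 1.2.1. RECOVERING THE POPULATION RISK FROM THE LOG

By Theorem 3, the loss curve bounds $\Omega$ but does not determine it. The log contains more information. Set

$$\chi_s=\mathbf 1_{B_s}-\zeta\mathbf 1,\qquad u_s=P_sw_s,\qquad z_s=\chi_s\circ\operatorname{sgn}(w_s).$$

Let $J_t=\{s<t:w_s\ne0\}$, and let $U_t$ and $Z_t$ have columns $u_s$ and $z_s$ for $s\in J_t$. Define

$$\widehat\Omega(t)\stackrel{\rm def}{=}\frac12\big\|w_t-U_t(Z_t^TU_t)^{-1}Z_t^Tw_t\big\|^2, \tag{4}$$

with $\widehat\Omega(t)=\mathcal L(x_t)$ if $J_t$ is empty or the inverse does not exist. Thus we regress the current residual on the past batch residuals, with the signed batch indicators as instruments, and report the loss that remains.

**Theorem 4 (Minimax recovery when $d<n$)** *Fix $\varepsilon\in(0,1/2)$. Suppose $\varepsilon n\le d\le(1-\varepsilon)n$, $\varepsilon n\le\beta\le n$, $T\ge2$, and $n$ is large in terms of $\varepsilon$. Then*

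$$\alpha^*\ge c\min\Big\{1,\frac{T}{\sqrt{n-\beta}}\Big\}.$$

*If also $n-\beta\ge\log^2n$, the reverse inequality holds with $C$ in place of $c$. For $T\le c\sqrt{n-\beta}$ this upper bound is attained by (4).*

For fixed $\zeta<1$, the samples that were never drawn run out after $O(\log n)$ steps, whereas (4) remains consistent for $T=o(\sqrt n)$. At full batch, recovery is impossible already at $T=2$. Since $\widehat\Omega$ is a function of the log, the guarantee also covers algorithms that use it to tune or stop themselves.

Residual corrections of the form $w_t+\sum_{s<t}a_su_s$ are due to Bellec and Tan [3, 22, 23]; see also Han and Xu [9]. They compute the weights from the design matrix and the Jacobians of the updates. The closest result, [22], treats proximal SGD, and its bound is informative for $T$ up to order $\log n/\log\log n$ [22, Remark 3.9]. These works allow other losses, and [9] allows non-Gaussian designs, which we do not. Other approaches rerun the algorithm with samples left out [18] or modify it so that the two losses agree [14].

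The new point in (4) is that the batch randomization alone identifies the weights. Using randomized assignments as instruments is classical in causal inference [20]. Random inclusion and ordering have been used to audit privacy [21] and to measure memorization [13].

#### 1.2.2. OVERPARAMETERIZED PROBLEMS

Theorem 8 below gives an error bound for (4) that is computable from the log and holds in every dimension. When $d>n$, the worst-case time range shrinks from $\sqrt n$ to $\log n$.

**Theorem 5 (Logarithmic range when $d>n$)** *Fix $\zeta\in(0,1)$ and $\varepsilon>0$. If $1\le T\le t_*/3$, then $\alpha^*\to0$ as $n\to\infty$, uniformly in $d$. If $d\ge(1+\varepsilon)n$ and $T\ge C\log n$, then $\alpha^*\ge c$ for large $n$.*

The lower bounds in Theorems 4 and 5 use specially constructed algorithms. They leave open whether better rates hold for the subclass (2).

## 2. Appendix

### 2.1. Deferred Definitions

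Let $p=\zeta(1-\zeta)$ and $m=\min\{\beta,n-\beta\}$, so that $m/2\le np\le m$. The batch noise is $\xi_s=\chi_s\circ w_s$, and $u_s=\zeta w_s+\xi_s$. Let $\mathcal U_t=\operatorname{span}\{u_s:s<t\}$.

**Definition 6** The *overfitting ratio* is $Q_t=\mathcal R(x_t)/\mathcal L(x_t)$, with $0/0=0$. We also set

$$\Gamma_t=1+\sqrt m\,\big\|U_t(Z_t^TU_t)^{-1}\big\|,\qquad \kappa_s=\frac{n\|w_s\|^2}{\|w_s\|_1^2}(1+Q_s),\qquad \Lambda_t=\sum_{s\in J_t}\kappa_s .$$

Here $\Gamma_t=1$ if $J_t$ is empty, and $\Gamma_t=\infty$ if the inverse does not exist.

The number $\Gamma_t$ is a function of the log. When the residuals are spread over the samples, $\Lambda_t$ is comparable to $t+\sum_{s<t}Q_s$. The sum in (3) therefore also governs the difficulty of recovery.

### 2.2. Main Theorems and Proofs

**Theorem 7 (Non-asymptotic Volterra inequality)** *Fix $\zeta,\varepsilon\in(0,1)$ and let $n$ be large in terms of them.*

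*(i) Under Assumption 1, for every $d$ and every mini-batch algorithm, with probability at least $1-n^{-\varepsilon/4}$ we have $|Q_0-1|\le n^{-\varepsilon/4}$ and*

$$Q_t\le(1+n^{-\varepsilon/4})\Big(1+\frac{\zeta}{1-\zeta}\sum_{s<t}Q_s\Big)\qquad\text{for all }t\le(1-\varepsilon)t_*. \tag{5}$$

*(ii) There are a dimension, a Gaussian distribution and an algorithm for which, with probability at least $c$, the ratio of the left side of (5) to the right side at $t=\lfloor t_*\rfloor+2$ is at least $(1-\zeta)^{-1}-o(1)$.*

**Theorem 8 (Non-asymptotic recovery)** *Suppose Assumption 1 holds, $\tau\ge T\ge1$ and $\tau(\tau+\log n)\le m$. For every $d$ and every mini-batch algorithm, the following hold with absolute constants.*

*(i) With probability at least $1-Ce^{-\tau}$, the estimate $\widehat\Omega(t)$ is $C\Gamma_t\sqrt{\tau/n}$-accurate at every $t\le T$ with $\Gamma_t<\infty$.*

*(ii) Let $1\le\Lambda\le cm/\tau$ be deterministic. With probability at least $1-Ce^{-\tau}-CT\Lambda/m$, the estimate $\widehat\Omega(t)$ is $C\sqrt{\tau\Lambda/m}$-accurate at every $t\le T$ with $\Lambda_t\le\Lambda$.*

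Both theorems rest on three propositions, proved in Section 2.5. The first is a form of the Gaussian conditioning technique [2, 5]. Exact couplings of this kind appear in [15, 19].

**Proposition 2.1 (Gaussian coupling)** *On an enlarged probability space there are an $n\times(T+1)$ matrix $G$ of independent standard Gaussians, vectors $\theta_t\in\mathbb R^{T+1}$ and a filtration $(\mathcal H_t)$ such that, for $t\le T$,*

$$w_t-G\theta_t\in\mathcal U_t,\qquad n\|\theta_t\|^2=2\mathcal R(x_t). \tag{6}$$

*The variables $G$, $(w_s,\theta_s)_{s\le t}$ and $(B_s)_{s<t}$ are $\mathcal H_t$-measurable, and $B_t$ is independent of $\mathcal H_t$.*

The component of $w_t$ in $\mathcal U_t$ depends on the algorithm, and we will not need to compute it. Put

$$v_s\stackrel{\rm def}{=}\zeta G\theta_s+\xi_s .$$

By (6), $u_s-v_s=\zeta(w_s-G\theta_s)\in\mathcal U_s$. Hence the matrix $V_t=[v_s]_{s\in J_t}$ satisfies

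$$V_t=U_tF_t\quad\text{for an upper triangular }F_t\text{ with unit diagonal}. \tag{7}$$

In particular, the columns of $V_t$ span $\mathcal U_t$. This change of basis is where we use the squared loss.

**Proposition 2.2 (Orthogonality before time $t_*$)** *Fix $\zeta,\varepsilon\in(0,1)$ and let $T=\lfloor(1-\varepsilon)t_*\rfloor$. For large $n$, the following hold with probability at least $1-n^{-\varepsilon/4}$.*

*(a) For all $t\le T$, we have $Q_t\le4n^{1-\varepsilon}$ and $\|w_t\|_\infty^2\le\eta\|w_t\|^2$, where $\eta=Cn^{-\varepsilon}\log n$.*

*(b) The columns of $G/\sqrt n$, together with the vectors $\xi_s/(\sqrt p\,\|w_s\|)$ for $s\in J_T$, have Gram matrix within $n^{-\varepsilon/3}$ of the identity in operator norm.*

**Proposition 2.3 (Validity of the instruments)** *Let $Z=[z_s]_{s<T}$. Under the hypotheses of Theorem 8, with probability at least $1-Ce^{-\tau}$, all singular values of $G$ are within $C\sqrt\tau$ of $\sqrt n$, and $\|Z^TG\|\le C\sqrt{m\tau}$.*

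We use two standard facts repeatedly. For an $N\times k$ standard Gaussian matrix with $k\le N$, [6, Theorem II.13] gives

$$\Pr\big(\text{all singular values are within }\sqrt k+x\text{ of }\sqrt N\big)\ge1-2e^{-x^2/2}. \tag{8}$$

For an $\mathcal H_s$-measurable vector $y$ with average entry $\bar y$, the variance formula for sampling without replacement gives

$$\mathbb E\big[\langle\chi_s,y\rangle^2\mid\mathcal H_s\big]=\frac{np}{n-1}\sum_i(y_i-\bar y)^2\le2p\|y\|^2. \tag{9}$$

We also note the identity

$$\chi_s\circ\chi_s=p\mathbf 1+(1-2\zeta)\chi_s. \tag{10}$$

**Proof [Theorem 7(i)]** Work on the event of Proposition 2.2. By (6) and (7), there are scalars $a_s$ such that

$$w_t=G\phi+\sum_{s\in J_t}a_s\xi_s,\qquad \phi=\theta_t+\zeta\sum_{s\in J_t}a_s\theta_s .$$

Part (b) of the proposition holds for all coefficients simultaneously, so

$$\|w_t\|^2\ge(1-n^{-\varepsilon/3})S,\qquad S\stackrel{\rm def}{=}n\|\phi\|^2+p\sum_{s\in J_t}a_s^2\|w_s\|^2 .$$

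For $s\in J_t$ we have $\sqrt n\|\theta_s\|=\sqrt{Q_s}\|w_s\|$. The triangle and Cauchy–Schwarz inequalities give

$$\sqrt n\|\theta_t\|\le\sqrt n\|\phi\|+\zeta\sum_{s\in J_t}|a_s|\,\|w_s\|\sqrt{Q_s}\le S^{1/2}\Big(1+\frac{\zeta^2}{p}\sum_{s<t}Q_s\Big)^{1/2}.$$

Since $\zeta^2/p=\zeta/(1-\zeta)$, this proves (5). Finally, $w_0=G\theta_0$, and (b) bounds $|Q_0-1|$. Here the bound on $Q_0$ is read as $|\mathcal R(x_0)-\mathcal L(x_0)|\le n^{-\varepsilon/4}\mathcal L(x_0)$, which also covers the case where both vanish. ■

**Proof [Theorem 8]** Work on the event of Proposition 2.3.

(i) The map $I-U_t(Z_t^TU_t)^{-1}Z_t^T$ annihilates $\mathcal U_t$. By (6), the vector inside the norm in (4) is therefore

$$G\theta_t-U_t(Z_t^TU_t)^{-1}Z_t^TG\theta_t .$$

The norm of the first term is within $C\sqrt\tau\|\theta_t\|$ of $\sqrt n\|\theta_t\|$. The second term has norm at most $C(\Gamma_t-1)\sqrt\tau\|\theta_t\|$. This proves (i).

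(ii) By (i), it suffices to show that $\Gamma_t\le C\sqrt{n\Lambda/m}$ whenever $\Lambda_t\le\Lambda$. For $r<T$ and $s\in J_T$, put

$$E_{rs}=\frac{\langle z_r,\xi_s\rangle}{p\|w_s\|_1}-\mathbf 1_{\{r=s\}} .$$

Using (10) on the diagonal, we obtain

$$p\|w_s\|_1E_{rs}=\begin{cases}\langle\chi_s,\,z_r\circ w_s\rangle,&r<s,\\ (1-2\zeta)\langle\chi_s,\,|w_s|\rangle,&r=s,\\ \langle\chi_r,\,\operatorname{sgn}(w_r)\circ\xi_s\rangle,&r>s.\end{cases}$$

In each case the second vector is $\mathcal H_{\max(r,s)}$-measurable and has norm at most $\|w_s\|$. By (9),

$$\mathbb E[E_{rs}^2\mid\mathcal H_s]\le\frac{2\|w_s\|^2}{p\|w_s\|_1^2}\le\frac{4\kappa_s}{m}.$$

Call $s<T$ *active* if $w_s\ne0$ and $\Lambda_{s+1}\le\Lambda$. This event belongs to $\mathcal H_s$, and the sum of $\kappa_s$ over active $s$ is at most $\Lambda$. By Markov's inequality, outside an event of probability $64T\Lambda/m$,

$$\sum_{s\text{ active}}\ \sum_{r<T}E_{rs}^2\le\frac1{16}. \tag{11}$$

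Now take any $t\le T$ with $\Lambda_t\le\Lambda$. Every $s\in J_t$ is active. With all indices in $J_t$, let $\Theta=[\theta_s]$, $\Xi=[\xi_s]$, $E=(E_{rs})$ and $D=\operatorname{diag}(p\|w_s\|_1)$. The definition of $\Lambda_t$ gives

$$\|\Theta D^{-1}\|_F\le\frac{\sqrt\Lambda}{np},\qquad \|\Xi D^{-1}\|_F\le\frac{\sqrt{n\Lambda}}{np}. \tag{12}$$

Since $V_t=\zeta G\Theta+\Xi$, we have

$$Z_t^TV_tD^{-1}=I+E+\zeta(Z_t^TG)\Theta D^{-1}.$$

Here $\|E\|\le1/4$ by (11). The last term has norm at most $C\sqrt{\tau\Lambda/m}\le1/4$. So this matrix has an inverse of norm at most $2$. Also $\|V_tD^{-1}\|\le C\sqrt{n\Lambda}/m$ by (12). By (7), $Z_t^TU_t$ is invertible and

$$U_t(Z_t^TU_t)^{-1}=V_tD^{-1}\big(Z_t^TV_tD^{-1}\big)^{-1}.$$

The bound on $\Gamma_t$ follows. ■

### 2.3. Proof of Theorem 3 and of Theorem 7(ii)

Both constructions use one model. Let $b=0$ and $A=[h\,|\,A']$, where $h\sim N(0,I_n/n)$ and $A'$ is an independent $n\times N$ matrix with i.i.d. $N(0,1/N)$ entries. Given deterministic numbers $r_t$ and $\gamma_{t,s}$, consider the algorithm

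$$x_t=(r_t,x_t'),\qquad x'_t=\sum_{s<t}\gamma_{t,s}A'^Tu_s .$$

With $K=A'A'^T$, it satisfies

$$w_t=r_th+K\sum_{s<t}\gamma_{t,s}P_sw_s,\qquad 2\mathcal R(x_t)=r_t^2+\frac nN\|x_t'\|^2 .$$

Define the *ideal residuals* by replacing $K$ with the identity:

$$w_t^\circ=r_th+\sum_{s<t}\gamma_{t,s}P_sw_s^\circ. \tag{13}$$

By (8), $\|K-I\|\to0$ in probability when $N/n\to\infty$. Induction on $t$ then gives

$$\|w_t-w_t^\circ\|\to0,\qquad 2\mathcal R(x_t)\to r_t^2 \tag{14}$$

in probability, for fixed $t$ and fixed coefficients. This holds whether $n$ is fixed or grows.

**Proof [Theorem 3]** The first statement implies the second by Theorem 7(i).

For the converse, take $N=n^2$ and $r_t=\sqrt{2\Omega(t)}$. Let $\epsilon_0,\epsilon_1,\dots$ be independent Bernoulli($\zeta$) variables, and define

$$M_t=r_t+\sum_{s<t}\gamma_{t,s}\epsilon_sM_s .$$

By (13), the $i$-th entry of $w_t^\circ$ is $h_i$ times $M_t$ evaluated at $\epsilon_s=\mathbf 1_{\{i\in B_s\}}$. The proportions of the finitely many membership patterns converge to their product probabilities, and $h$ is independent of the batches. Hence $\|w_t^\circ\|^2\to\mathbb EM_t^2$. By (14), it remains to arrange that $\mathbb EM_t^2=2\Psi(t)$.

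This holds at $t=0$. Suppose it holds at all times before some $t\ge1$. As in (7), the variables $\epsilon_sM_s$ with $s<t$ have the same span as the variables $\zeta r_s+(\epsilon_s-\zeta)M_s$. The variables $(\epsilon_s-\zeta)M_s$ are centered and orthogonal, with second moments $2p\Psi(s)$. So for any $a\in\mathbb R^t$ we can choose $(\gamma_{t,s})_{s<t}$ with

$$\mathbb EM_t^2=\Big(r_t+\zeta\sum_{s<t}a_sr_s\Big)^2+2p\sum_{s<t}a_s^2\Psi(s).$$

The right side is continuous and unbounded in $a$. Its minimum, attained with $a_s$ proportional to $r_s/\Psi(s)$, is

$$2\Omega(t)\Big(1+\frac{\zeta}{1-\zeta}\sum_{s<t}\frac{\Omega(s)}{\Psi(s)}\Big)^{-1}.$$

By (3) this minimum is at most $2\Psi(t)$, so the value $2\Psi(t)$ is attained. This completes the induction.

To realize a given ratio curve we may take $\Omega\equiv1/2$, so that $r_t\equiv1$. Then $(x_t')$ is an algorithm for the data $(A',-h)$ with the same losses, and $x_0'=0$. The vectors $A'^Tu_s+\zeta\delta x_s'$ and $A'^Tu_s$ are related by a deterministic triangular matrix with unit diagonal. Hence this algorithm has the form (2), for any $\delta\ge0$. ■

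**Proof [Theorem 7(ii)]** The algorithm isolates a few samples and gives them huge residuals. These inflate the loss without adding batch noise.

Let $k=\lfloor t_*\rfloor$. Write $P_s'$ for $P_s$ if $\zeta\le1/2$, and for $I-P_s$ otherwise. For a number $M>0$, consider

$$w_0^\circ=h,\qquad w_1^\circ=P_0h,\qquad w_{s+1}^\circ=P_s'w_s^\circ\quad(1\le s<k),$$

$$w_{k+1}^\circ=(I-P_0)h+Mw_k^\circ,\qquad w_{k+2}^\circ=(I-P_0)h-P_{k+1}w_{k+1}^\circ .$$

These have the form (13), with $r_0=r_{k+1}=r_{k+2}=1$ and all other $r_s=0$.

The vector $w_k^\circ$ is the restriction of $h$ to a random set $S$ with $\mathbb E|S|=n\zeta\mu^{k-1}\in[1,\mu^{-2}]$. Memberships in $S$ are pairwise negatively correlated, so $\operatorname{Var}|S|\le\mathbb E|S|$. The second moment method gives $\Pr(S\neq\emptyset)\ge1/2$, and Markov's inequality then gives $\Pr(1\le|S|\le4\mu^{-2})\ge1/4$. Since $B_{k+1}$ is independent of $S$, with probability at least $c$ the set $S$ is nonempty and disjoint from $B_{k+1}$.

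On this event, $w_1^\circ,\dots,w_k^\circ$ are nonzero and $w_{k+2}^\circ=(I-P_{k+1})(I-P_0)h$. For each $n$, choose first $M$ and then $N$ large, and apply (14). After removing an event of probability $o(1)$, we have

$$Q_0=1+o(1),\qquad \sum_{s=1}^{k+1}Q_s=o(1),\qquad Q_{k+2}=(1-\zeta)^{-2}+o(1).$$

The right side of (5) at $t=k+2$ is then $(1-\zeta)^{-1}+o(1)$. ■

### 2.4. Proof of Theorems 4 and 5

#### 2.4.1. UPPER BOUND IN THEOREM 4

The estimate $0$ is $1$-accurate, so we may assume $T\le c\sqrt{n-\beta}$. Write $[A\,|\,b]=X\Sigma^{1/2}$ with $X$ standard Gaussian. We first recall the standard net proof of Kashin's theorem [11].

For a fixed unit vector $e$ and $\eta\in(0,1)$, Markov's inequality and the bound $\mathbb E\exp(-|g|/a)\le a$ for $g\sim N(0,1)$ give

$$\Pr(\|Xe\|_1\le4\eta n)\le(11\eta)^n .$$

The unit sphere of $\mathbb R^{d+1}$ has an $\eta$-net with at most $(3/\eta)^{(1-\varepsilon/2)n}$ points. By (8), $\|X\|\le3\sqrt n$ with probability at least $1-2e^{-n/2}$. On that event, moving $e$ by $\eta$ changes $\|Xe\|_1$ by at most $3\eta n$. So for $\eta$ small in terms of $\varepsilon$, with probability $1-o(1)$,

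$$\|Xe\|_1\ge\eta n\|e\|\quad\text{and}\quad\|Xe\|\le3\sqrt n\|e\|\qquad\text{for all }e .$$

On this event $\kappa_s\le10/\eta^2$ for all $s\in J_T$, whatever the algorithm.

Apply Theorem 8(ii) with $\Lambda=10T/\eta^2$ and $\tau=C_0T$, where $C_0$ is a large constant. Its hypotheses hold because $m\ge\varepsilon(n-\beta)$, $\log n\le\sqrt{n-\beta}$ and $T\le c\sqrt{n-\beta}$. For small $c$ the total failure probability is below $1/4$, and the accuracy is $CT/\sqrt{n-\beta}$. ■

#### 2.4.2. LOWER BOUND IN THEOREM 4

We construct one distribution and one randomized algorithm. The algorithm hides a small amount of risk in each of many iterates and then adds them up. The last step resembles the boosting attack on a holdout set [4].

Let $b=0$ and let $A=[h\,|\,A']$ be standard Gaussian, with first column $h$. Then $\mathcal R(x)=n\|x\|^2/2$. Let $k=\min\{\lfloor T/2\rfloor,d-2\}$, and write $B$ for the sequence of all batches.

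*Step 1: an averaged gradient.* Take $x_0=\dots=x_{k-1}=(1,0)$. The algorithm then knows

$$\bar u=\frac1{k\zeta}\sum_{s<k}P_sh,\qquad \hat u=\frac{\bar u}{\|\bar u\|},\qquad \ell=A'^T\hat u .$$

Let $\Pi=I-\hat u\hat u^T$ and $\rho=\|\Pi h\|$. Since $\rho\le\|h-\bar u\|$, we have

$$\mathbb E\rho^2\le\rho_0^2\stackrel{\rm def}{=}\frac{n-\beta}{k\zeta}.$$

*Step 2: probes.* The algorithm draws $\lambda\sim N(0,\sigma^2I_k)$, where $\sigma=c_0\min\{k^{-1/2},\rho_0^{-1}\}$ and $c_0$ is a small constant. Let $\mathcal E$ be the event $\|\lambda\|\,\|h\|\le\|\ell\|$. On $\mathcal E$ the algorithm chooses a $(d-1)\times k$ matrix $O$ with orthonormal columns such that

$$O^T\ell=-(\hat u^Th)\lambda .$$

This is possible because $d-1>k$: complete the right side to a vector of norm $\|\ell\|$ in $\mathbb R^{d-1}$, and rotate $\ell$ onto it. Off $\mathcal E$ the algorithm uses a fixed $O$. The next $k$ iterates are $(\lambda_j,O_j)$ for $1\le j\le k$, where $O_j$ is the $j$-th column.

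The matrix of their residuals is $h\lambda^T+A'O$. On $\mathcal E$ its columns are orthogonal to $\hat u$, so it equals

$$Y\stackrel{\rm def}{=}\Pi h\lambda^T+\Pi A'O .$$

We define $Y$ by this formula on the whole probability space. Given $(h,B)$, the matrix $\Pi A'$ is independent of $(\ell,\lambda)$. Hence $\Pi A'O$ has i.i.d. $N(0,\Pi)$ columns and is independent of $\lambda$. By Gaussian regression,

$$\lambda=\bar\lambda+\sigma_1\Delta,\qquad \sigma_1^2=\frac{\sigma^2}{1+\sigma^2\rho^2},\qquad \bar\lambda=\sigma_1^2Y^Th,$$

where $\Delta\sim N(0,I_k)$ is independent of $(h,B,Y)$.

*Step 3: the last iterate.* Let $\varsigma$ be an independent fair sign, and put

$$\nu=\varsigma\frac{\Delta}{\|\Delta\|},\qquad \vartheta=\nu^T\lambda=\nu^T\bar\lambda+\varsigma\sigma_1\|\Delta\|. \tag{15}$$

On $\mathcal E$ the algorithm can compute these, and it outputs $x_T=(1+\vartheta,O\nu)$. All iterates not yet specified are $0$. On $\mathcal E$ we have

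$$w_T=h+Y\nu,\qquad \Big(\frac2n\mathcal R(x_T)\Big)^{1/2}=\varphi(\vartheta)\stackrel{\rm def}{=}\sqrt{1+(1+\vartheta)^2}.$$

In particular, on $\mathcal E$ the whole log is a function of $\mathcal O=(h,B,Y,\nu)$.

*Step 4: the sign is hidden.* The direction of $\Delta$ is symmetric and independent of $\|\Delta\|$. Hence $\varsigma$ is independent of $(\mathcal O,\|\Delta\|)$. By (15), every function $\hat\vartheta$ of $\mathcal O$ satisfies

$$\Pr\big(|\hat\vartheta-\vartheta|\ge\sigma_1\|\Delta\|\big)\ge\frac12. \tag{16}$$

Consider the four events

$$\sigma\rho>1,\qquad \|\lambda\|>\frac{\sqrt\varepsilon}{2},\qquad \|\ell\|<\frac{\sqrt\varepsilon}{2}\|h\|,\qquad \|\Delta\|<c_0\sqrt k .$$

The first two have probabilities at most $c_0^2$ and $4c_0^2/\varepsilon$, by Markov's inequality. The last two have probabilities $o(1)$ and at most $(ec_0^2)^{k/2}$, by chi-square tail bounds. Choose $c_0$ so that the sum is below $1/5$ for large $n$. Outside these events, $\mathcal E$ holds, $|\vartheta|\le1/2$, and

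$$\sigma_1\|\Delta\|\ge\frac{c_0\sigma\sqrt k}{\sqrt2}=\frac{c_0^2}{\sqrt2}\min\Big\{1,\,k\sqrt{\frac{\zeta}{n-\beta}}\Big\}\ge c\min\Big\{1,\frac T{\sqrt{n-\beta}}\Big\}. \tag{17}$$

Finally, any estimate $\widehat R$ based on the log agrees on $\mathcal E$ with a function of $\mathcal O$. Let $\hat\vartheta\in[-\frac12,\frac12]$ be the point where $\varphi$ is closest to $(2\widehat R/n)^{1/2}$. On this interval $\varphi\le2$ and $\varphi'\ge2/5$. So, outside the four events, $\alpha$-accuracy implies $|\hat\vartheta-\vartheta|\le5\alpha$. If $5\alpha$ is less than the right side of (17), then by (16) the estimate fails with probability at least $1/2-1/5>1/4$. ■

#### 2.4.3. PROOF OF THEOREM 5

For the first claim, apply Proposition 2.2 with $\varepsilon=2/3$. Since $\|w_s\|^2\le\|w_s\|_1\|w_s\|_\infty$, part (a) gives $\kappa_s\le n\eta(1+Q_s)\le Cn^{2/3}\log n$. Theorem 8(ii), with $\Lambda=Cn^{2/3}\log^2n$ and $\tau=T+\log n$, gives accuracy $Cn^{-1/6}\log^{3/2}n$ with probability $1-o(1)$.

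For the second claim, again let $b=0$ and let $A=[h\,|\,A']$ be standard Gaussian. For $t<T$ take $x_t=(0,x_t')$, where $x_0'$ is a fixed unit vector and

$$x'_{t+1}=x_t'-\frac1{9d}A'^TP_tA'x_t' .$$

With probability $1-o(1)$, the eigenvalues of $A'A'^T$ lie in $[cd,9d]$, by (8). The kernel of $A'$ is a uniformly random subspace of dimension at least $cd$. So, also with probability $1-o(1)$, the projection of $x_0'$ on it has norm at least $c$.

Work on these events. The kernel component of $x_t'$ never changes, so $\|x'_t\|\ge c$. The row-space component $y_t$ satisfies

$$\|y_{t+1}\|^2\le\|y_t\|^2-\frac1{9d}\|P_tA'y_t\|^2 .$$

Taking expectations over the batches gives $\mathbb E[\|w_t\|^2\mid A]\le C(1-c\zeta)^t\|w_0\|^2$. Since $\|w_0\|^2$ is chi-square with $n$ degrees of freedom, $\|w_{T-1}\|\to0$ in probability when $T\ge C\log n$.

Now output $x_T=(1,\varsigma x'_{T-1})$, with $\varsigma$ uniform on $\{0,1\}$. Given $A'$ and the batches, the earlier log is fixed, and $w_T=h+\varsigma w_{T-1}$. Its two possible laws are within $\|w_{T-1}\|$ of each other in total variation. The two risks differ by the factor $1+\|x'_{T-1}\|^2\ge1+c^2$. For a small constant $\alpha$, no number is $\alpha$-accurate for both. Hence every estimate succeeds with probability at most $1/2+o(1)$. ■

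### 2.5. Proof of the Propositions

#### 2.5.1. PROOF OF PROPOSITION 2.1

Write $[A\,|\,b]=X\Sigma^{1/2}$ with $X$ standard Gaussian, and append $T+1$ independent Gaussian columns to $X$. Let $e_t$ be $\Sigma^{1/2}(x_t,-1)$, padded with zeros. Then $w_t=Xe_t$ and $2\mathcal R(x_t)=n\|e_t\|^2$. The batch gradient is a function of $X^Tu_t$.

At step $t$, choose a unit vector $q_t$ orthogonal to $q_0,\dots,q_{t-1}$, determined by the past, such that $e_t\in\operatorname{span}(q_0,\dots,q_t)$. The appended columns leave room for this choice. Then reveal, in order, the vector $Xq_t$, an auxiliary independent $\tilde g_t\sim N(0,I_n)$, the batch $B_t$, and $X^Tu_t$. Let $\mathcal F_t$ be generated by the seed and everything revealed before step $t$.

Let $\Pi_t$ and $\Pi_t'$ be the orthogonal projections onto $\mathcal U_t^\perp$ and $\{q_0,\dots,q_{t-1}\}^\perp$. The matrix $X-\Pi_tX\Pi_t'$ is $\mathcal F_t$-measurable. We claim that, given $\mathcal F_t$, the matrix $\Pi_tX\Pi_t'$ has the law of $\Pi_t\tilde X\Pi_t'$ for a fresh standard Gaussian matrix $\tilde X$.

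This is clear at $t=0$. If it holds at $t$, then the two summands in

$$\Pi_tX\Pi_t'=\Pi_tXq_tq_t^T+\Pi_tX\Pi_{t+1}'$$

are conditionally independent, and observing $Xq_t$ reveals exactly the first. The variables $\tilde g_t$ and $B_t$ are independent of $X$ and of the past. Once they are revealed, $u_t$ is known. The second summand then splits into the conditionally independent parts $(\Pi_t-\Pi_{t+1})X\Pi'_{t+1}$ and $\Pi_{t+1}X\Pi'_{t+1}$. Observing $X^Tu_t$ reveals exactly the first part. This proves the claim at $t+1$.

Define $g_t=\Pi_tXq_t+(I-\Pi_t)\tilde g_t$. By the claim, $g_t$ is standard Gaussian and independent of $\mathcal F_t$. It is also $\mathcal F_{t+1}$-measurable. Therefore $G=[g_0,\dots,g_T]$ is a standard Gaussian matrix.

Let $\theta_t=(q_0^Te_t,\dots,q_t^Te_t,0,\dots,0)$. Then $\|\theta_t\|=\|e_t\|$, and

$$w_t-G\theta_t=\sum_{s\le t}(q_s^Te_t)(I-\Pi_s)(Xq_s-\tilde g_s)\in\mathcal U_t .$$

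Finally, let $\mathcal H_t=\sigma(\mathcal F_t,Xq_t,\tilde g_t,G)$. The batch $B_t$ is independent of $(\mathcal F_t,Xq_t,\tilde g_t)$, and $(g_{t+1},\dots,g_T)$ is independent of $\mathcal F_{t+1}$. So these three collections are mutually independent, and $B_t$ is independent of $\mathcal H_t$. ■

#### 2.5.2. PROOF OF PROPOSITION 2.2

(a) The batches $B_0,\dots,B_{T-1}$ partition the samples into $2^T\le n$ *cells*, according to their membership patterns. For a fixed set $S$, Hoeffding's inequality for the hypergeometric distribution [10] gives

$$\Pr\big(\big||B_s\cap S|-\zeta|S|\big|>x|S|\big)\le2e^{-2x^2|S|}.$$

Apply this to each successive split with $x=\mu/(2T)$. With probability at least $1-1/n$, every cell has size at least

$$n\mu^T\Big(1-\frac1{2T}\Big)^T\ge\frac{n^\varepsilon}2 .$$

By Proposition 2.1, $G$ is independent of the batches. Since $T=O(\log n)$, (8) and a union bound give two further facts with probability $1-O(1/n)$. Every row of $G$ has squared norm at most $C\log n$. The restriction of $G$ to every cell has least squared singular value at least $n^\varepsilon/4$.

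On a cell, each $P_s$ with $s<T$ acts as $0$ or as the identity. By (6) and induction on $t$, the vector $w_t$ therefore agrees on that cell with $G\theta$ for some $\theta$. For every $i$ in the cell,

$$w_{t,i}^2\le C\|\theta\|^2\log n\le4Cn^{-\varepsilon}\log n\,\|w_t\|^2 .$$

On the cell of samples never drawn, $w_t$ agrees with $G\theta_t$ itself. Hence $\|w_t\|^2\ge n^\varepsilon\|\theta_t\|^2/4$, which gives the bound on $Q_t$.

(b) Call $s$ *spread* if $w_s\ne0$ and $\|w_s\|_\infty^2\le\eta\|w_s\|^2$. This event belongs to $\mathcal H_s$. For spread $s$, put $\bar\xi_s=\xi_s/(\sqrt p\,\|w_s\|)$. By (9) and (10), for every $\mathcal H_s$-measurable $y$,

$$\mathbb E\big[\langle\bar\xi_s,y\rangle^2\mid\mathcal H_s\big]\le2\eta\|y\|^2,\qquad \mathbb E\big[(\|\bar\xi_s\|^2-1)^2\mid\mathcal H_s\big]\le\frac{2\eta}p .$$

Apply the first bound to $y=g_j/\sqrt n$, and to $y=\bar\xi_r$ for spread $r<s$, noting that $\|\bar\xi_r\|^2\le1/p$. The entries of $G^TG/n-I$ have second moments at most $2/n$.

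Thus the Gram matrix formed with the spread indices has expected squared Frobenius distance at most $C\eta\log^2n$ from the identity. By Markov's inequality, the distance exceeds $n^{-\varepsilon/3}$ with probability at most $Cn^{-\varepsilon/3}\log^3n$. On the event in (a), every index in $J_T$ is spread. The total failure probability is below $n^{-\varepsilon/4}$ for large $n$. ■

#### 2.5.3. PROOF OF PROPOSITION 2.3

For a fixed vector $y$, the sum $\langle\chi_s,y\rangle$ is, up to sign, the sum of $m$ of the numbers $y_i-\bar y$ drawn without replacement. By [10, Theorem 4], the expectation of a convex function of this sum is at most its value for sampling with replacement. Since $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\mathbb E\,e^{\lambda\langle\chi_s,y\rangle}\le\exp\big(\lambda^2m\|y\|^2/n\big)\qquad\text{whenever }2|\lambda|\,\|y\|_\infty\le1. \tag{18}$$

By (8), with probability at least $1-Ce^{-\tau}$ the singular values of $G$ are as claimed, and all rows of $G$ have norm at most $C\sqrt{\tau+\log n}$. Condition on such a $G$. For fixed unit vectors $a\in\mathbb R^T$ and $\theta\in\mathbb R^{T+1}$,

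$$a^TZ^TG\theta=\sum_{s<T}\big\langle\chi_s,\ a_s\operatorname{sgn}(w_s)\circ G\theta\big\rangle .$$

The second vector in the $s$-th term is $\mathcal H_s$-measurable. Its squared norm is at most $Cna_s^2$, and its entries are at most $C\sqrt{\tau+\log n}$ in absolute value. Because $\tau(\tau+\log n)\le m$, we may apply (18) successively with $\lambda=c\sqrt{\tau/m}$. This gives, for every $K>0$,

$$\Pr\big(a^TZ^TG\theta>K\sqrt{m\tau}\ \big|\ G\big)\le e^{(C-cK)\tau}.$$

The norm $\|Z^TG\|$ is at most twice the maximum of $a^TZ^TG\theta$ over $\frac14$-nets of the two spheres. These nets contain at most $9^{2T+1}\le e^{7\tau}$ pairs. A union bound with $K$ large completes the proof. ■
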